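# A QUADRATIC LOWER BOUND FOR EXACT DECISIONS IN THE CONTINUOUS ALLOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

We prove that $\Omega(n^2)$ operations are needed to decide whether the optimal value of a continuous simple allocation problem with $n$ concave cubic terms reaches a given threshold. The same bound holds for deciding whether one generalized upper bound constraint, on half of the variables, is binding. The model is the algebraic computation tree on real numbers, in which the floor and the exact roots of polynomials of any fixed degree are available at unit cost. The bound is unconditional, involves no accuracy parameter, and places no limit on the size of intermediate numbers.

More generally, let the terms arise from one fixed algebraic function $f$, with $f''<0$, by scaling and by adding linear terms. If the inverse of $f'$ is a rational function, both questions can be answered in $O(n\log^2 n)$ arithmetic operations. Otherwise the quadratic lower bound holds. Among polynomials, only the quadratics fall in the first case.

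## 1. Introduction

The subject of this paper is the continuous *simple allocation* problem,

$$\max\Big\{\sum_{i=1}^n f_i(x_i)\ \Big|\ \sum_{i=1}^n x_i=B,\ \mathbf x\ge 0\Big\},$$

in which the $f_i$ are concave. We study two questions about it that have one-bit answers. Is the optimal value at least $\tau$? Does the optimal solution give at most $b$ units to a specified set of activities?

Hochbaum (1994) gave scaling algorithms whose work per bit of accuracy is linear in $n$, both for this problem and for its extension by generalized upper bounds. She also showed that the dependence on the accuracy $\epsilon$ cannot be removed. For polynomials of degree at least three, her lower bound in the algebraic tree model is $\Omega(n\log\log(B/n^2\epsilon))$, and with the floor operation it is $\Omega(\sqrt{\log\log(B/\epsilon)})$. Quadratic objectives are an exception. They can be optimized exactly in linear time (Brucker 1984, Hochbaum and Hong 1995), and in strongly polynomial time on general networks (Végh 2016).

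Those algebraic lower bounds measure the cost of approximating roots of low-degree polynomials (Renegar 1987, Mansour, Schieber and Tiwari 1991; see also Bshouty et al. 1997). They disappear if such roots are supplied exactly. They also say nothing about one-bit questions, which for each $n$ can be settled in a number of operations independent of the data. Such questions matter because ranking and pegging methods proceed by finding the binding constraints (Zipkin 1980, Bitran and Hax 1981, Patriksson and Strömberg 2015). With exact roots, the binding bounds on single variables are indeed found in $O(n\log n)$ operations. One might therefore expect that, once roots are free and only a discrete answer is wanted, cubic problems become nearly as easy as quadratic ones.

We show that they do not. Both questions require $\Omega(n^2)$ operations, even when the floor and all roots of polynomials of a fixed degree cost one step each. In particular, a single generalized upper bound constraint raises the cost of finding the binding constraints from $O(n\log n)$ to $\Omega(n^2)$. In Hochbaum's scaling algorithm such constraints cost only a constant factor. To our knowledge, no superlinear bound was known for either question, even without roots.

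The familiar counting methods do not give this result. The quadratic bound of Ben-Or (1983) for the knapsack problem allows square roots, but it counts connected components. The bounds of Grigoriev, Karpinski and Vorobjov (1997) count faces of polyhedra. In our hard family, the yes-instances and no-instances lie on the two sides of one smooth piece of hypersurface. Moreover, the optimal Lagrange multiplier certifies either answer in $O(n)$ operations. Galois theory can show that an optimum is not expressible by radicals (Bajaj 1988), but a decision algorithm need not express it. Superpolynomial bounds for related algebraic questions are known when degrees are restricted (Cucker, Shub and Smale 1994) or only one test is allowed (Prunescu and Negulescu 2026). We impose neither restriction.

The closest earlier work concerns trees *without* roots. Such a tree must compute a multiple of the equation of the boundary hypersurface (Lickteig 1996). The degree bound of Strassen (1973) and Baur and Strassen (1983) can then be applied to that multiple (Baur and Halupczok 1999, Grigoriev 1999). Roots defeat this argument. For example, $\sum_i\sqrt{a_i}\ge\tau$ is decided with $n$ square roots, although its boundary has exponential degree.

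Our contribution is a degree argument that survives root extraction. Over the complex numbers, the boundary in the allocation problem crosses itself in $2^{\Omega(n^2)}$ ways. The branches at a crossing are permuted by a large alternating group, and a root of bounded degree cannot break this symmetry. A quadratic penalty argument then shows that the crossings must be paid for in the Bézout number of the computation.

Section 2 defines the model and states the result. The hard instances are built in §3, and the penalty theorem is proved in §4. The two are combined in §5. Section 6 gives the nearly linear algorithms, and §7 lists what remains open.

## 2. Preliminaries, notation and applications

A *profile* is a real algebraic function $f$ that is analytic near an interval $[l,u]$, $0\le l<u$, and satisfies $f''<0$ on that interval. Its *demand function* is $\psi=(f')^{-1}$. We also use

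$$\phi(\mu)=f(\psi(\mu))-\mu\psi(\mu),\qquad\text{so that}\quad \phi'=-\psi,\quad \phi''>0 .$$

For a fixed profile, consider

$$\text{(P)}\qquad \max\Big\{\sum_{i=1}^n\big[\alpha_i f(x_i/\alpha_i)+a_ix_i\big]\ \Big|\ \sum_{i=1}^n x_i=B,\ \ \alpha_il\le x_i\le\alpha_iu\Big\}.$$

The data are the *scales* $\alpha_i>0$, the *shifts* $a_i$, and $B$. We assume feasibility. The optimal solution $\mathbf x^*$ is then unique. The two questions are:

- **VALUE.** Given also $\tau$, is the optimal value at least $\tau$?
- **SHARE.** For a fixed set $S$ of activities, given also $b$, is $\sum_{i\in S}x_i^*\le b$?

A *$D$-tree* is a computation tree whose inputs are real numbers. At unit cost, a node may:

- introduce any real constant;
- apply $+,-,\times,\div$ or $\lfloor\ \rfloor$;
- branch on the sign of a value;
- return the $j$th smallest distinct real root of a polynomial of degree at most $D$ whose coefficients have been computed.

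An undefined operation returns $0$. The *depth* is the largest number of nodes on a path.

**THEOREM 2.1.** *Fix a profile $f$ and an integer $D\ge2$.*

(a) *Suppose that $\psi$ is not a rational function. There are constants $c,C>0$, depending only on $f$ and $D$, such that every $D$-tree for VALUE has depth at least $cn^2-Cn$, and every $D$-tree for SHARE with $|S|=h\le n/2$ has depth at least $chn-Cn$.*

*This holds even if correctness is required only on rational data for which $\mathbf x^*$ is strictly within its bounds and the two sides of the tested inequality differ. It also holds for trees that toss coins and err with probability less than $1/2$.*

(b) *Suppose that $\psi$ is a rational function. Then both questions can be decided with $O(n\log^2n)$ arithmetic operations and comparisons.*

Part (a) has the following applications.

(1) *Polynomial objectives.* If $f$ is a polynomial and $\psi$ is rational, the identity $f'(\psi(\mu))=\mu$ forces $\deg f'=1$. Thus (a) covers every polynomial profile of degree at least three. Take $f=-x^3$ on $[1,2]$ and put $c_i=\alpha_i^{-2}$. Bounds that are not binding can be dropped, so VALUE needs $\Omega(n^2)$ operations for

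$$\max\Big\{\sum_i(a_ix_i-c_ix_i^3)\ \Big|\ \sum_ix_i=B,\ \mathbf x\ge0\Big\},\qquad c_i>0 .$$

(2) *Lot sizing.* The profile $-1/x$ has demand function $\mu^{-1/2}$. The same bound therefore holds for minimizing the ordering and holding cost $\sum_i(c_i/x_i+d_ix_i)$ subject to $\sum_ix_i=B$, $\mathbf x>0$.

(3) *Generalized upper bounds.* Add the constraint $\sum_{i\in S}x_i\le b$ to (P), where $|S|=\lfloor n/2\rfloor$. When the new problem is feasible, this constraint is slack at its optimum exactly when $\sum_{i\in S}x_i^*<b$. Our hard instances remain feasible, since $\mathbf x^*$ is interior and $b$ is close to this sum. Deciding whether the constraint is binding thus needs $\Omega(n^2)$ operations. The nested and tree allocation problems contain this case.

Varieties below are complex, and logarithms are to base 2. A property holds at a *general* point if it holds on a dense Zariski open set. A *sheet* of an irreducible variety $W\subset\mathbb C^M$ is a connected, locally closed complex submanifold of $\mathbb C^M$ that lies in $W$ and has dimension $\dim W$. A sheet may pass through singular points of $W$, and it is Zariski dense in $W$.

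We use three standard facts. A finite map is closed. A dominant map between irreducible varieties of equal dimension is a local isomorphism at a general point, and its image contains a dense Zariski open set. A square polynomial system has at most as many isolated solutions as the product of its degrees (Bézout's inequality).

## 3. The hard instances

In §§3–5 we assume that $\psi$ is not rational. For VALUE put $r=h=n$, and for SHARE put $r=n-h$. In both cases $r\ge h$ and $r\ge n/2$. We may assume $h\ge4$, and we set $m=\lfloor h/4\rfloor$.

### 3.1. *The price curve*

Let $P(\mu,y)$ be the irreducible polynomial with $P(\mu,\phi(\mu))=0$. Outside a finite set $\Sigma\subset\mathbb C$, its roots in $y$ are simple and form a connected covering of $\mathbb C\setminus\Sigma$. Choose an open interval $\Lambda\subset(f'(u),f'(l))$ that avoids $\Sigma$.

Since $\phi'$ is not rational, some branch $\tilde\phi$ over $\Lambda$, possibly complex, has $\tilde\phi'\not\equiv\phi'$. Put $\eta=\tilde\phi-\phi$. The function $\eta$ is algebraic and nonconstant, so it is not an exponential. Hence $\eta'/\eta$ is nonconstant.

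Choose rational numbers $\mu_1,\dots,\mu_r\in\Lambda$, and put $a_i=-\mu_i$, so that:

- the sets $\Sigma+a_i$ are pairwise disjoint;
- all $\eta(\mu_i)$ and $\eta'(\mu_i)$ are nonzero;
- the ratios $\eta'(\mu_i)/\eta(\mu_i)$ are distinct.

The numbers can be chosen one at a time, since each condition excludes a discrete set.

Let $\mathcal C\subset\mathbb C^{2r+1}$ consist of the points $\xi=(\lambda,y_1,y_1',\dots,y_r,y_r')$ such that, for every $i$, we have $\lambda-a_i\notin\Sigma$ and

$$P(\lambda-a_i,y_i)=0,\qquad P_\mu(\lambda-a_i,y_i)+P_y(\lambda-a_i,y_i)\,y_i'=0. \tag{1}$$

Thus $\xi$ is a price $\lambda$ together with one branch of $\phi$, and its derivative, for each shift. The price is a local coordinate everywhere on $\mathcal C$. Primes on functions of $\xi$ denote derivatives with respect to it.

**LEMMA 3.1.** *The smooth curve $\mathcal C$ is irreducible.*

PROOF. The fiber over $\lambda=0$ is a product of $r$ sets of branches. Consider a loop that follows a path toward a point of $\Sigma+a_i$, circles that point closely, and returns along the same path. It acts trivially on every factor other than the $i$th. Such loops generate the fundamental group of $\mathbb C\setminus(\Sigma+a_i)$, so together they act transitively on the $i$th factor. Hence $\mathcal C$ is connected. □

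### 3.2. *The boundary and its crossings*

The shifts are now constants. The remaining data form a vector $v\in V=\mathbb C^N$, where $N=n+2$. With each $\xi\in\mathcal C$ we associate two linear forms on $V$.

For VALUE, let $v=(\tau,B,\alpha_1,\dots,\alpha_r)$ and

$$F_\xi(v)=-\tau+\lambda B+\sum_{i\le r}\alpha_iy_i,\qquad G_\xi(v)=B+\sum_{i\le r}\alpha_iy_i' .$$

For SHARE, the activities outside $S$ have scales $\alpha_i$ and shifts $a_i$, $i\le r$. Those in $S$ have scales $\beta_i$ and shifts $a_i$, $i\le h$. Let $v=(b,B,\alpha,\beta)$ and

$$F_\xi(v)=b-B-\sum_{i\le r}\alpha_iy_i',\qquad G_\xi(v)=B+\sum_{i\le r}\alpha_iy_i'+\sum_{i\le h}\beta_iy_i' .$$

Let $\xi^\circ$ be the point over $\lambda=0$ that uses the branch $\phi$ in every position. Let $v^\circ$ have all scales equal to 1, with its first two entries chosen to make $F_{\xi^\circ}(v^\circ)=G_{\xi^\circ}(v^\circ)=0$. Since $G'_{\xi^\circ}(v^\circ)>0$, the equation $G_\xi(v)=0$ determines an analytic function $\xi(v)$ near $v^\circ$. Put

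$$z(v)=F_{\xi(v)}(v).$$

For real $v$ near $v^\circ$, give each activity its scale times $\psi(\lambda(v)-a_i)$. This allocation is strictly within the bounds and sums to $B$. All marginal returns equal $\lambda(v)$, so it is optimal. It follows that $z$ is the optimal value minus $\tau$ for VALUE, and $b-\sum_{i\in S}x_i^*$ for SHARE. In either case the answer is yes exactly when $z\ge0$. Let $\Gamma$ be the smooth real hypersurface $z=0$ near $v^\circ$.

We next describe the places where $k$ complex continuations of $\Gamma$ meet. Let $I_k$ be the set of $(v,\xi_1,\dots,\xi_k)\in V\times\mathcal C^k$ such that:

- the $2k$ forms $F_{\xi_j},G_{\xi_j}$ are linearly independent;
- all of them vanish at $v$;
- $G'_{\xi_j}(v)\ne0$ for every $j$.

In particular $I_0=V$. Permuting the $\xi_j$ preserves $I_k$, and forgetting $\xi_k$ maps $I_k$ into $I_{k-1}$. Let $H_k$ be the Zariski closure of the image of $I_k$ in $V$.

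Near a point of $I_k$, solve $G_\xi(v)=0$ for $\xi=\xi_j(v)$ close to $\xi_j$, and put $z_j(v)=F_{\xi_j(v)}(v)$. At that point,

$$dz_j=F_{\xi_j}-\frac{F'_{\xi_j}(v)}{G'_{\xi_j}(v)}\,G_{\xi_j}. \tag{2}$$

These differentials are independent. Thus $z_1,\dots,z_k$ are part of a local coordinate system on $V$, and *projection identifies $I_k$ locally with $\{z_1=\dots=z_k=0\}$.*

**LEMMA 3.2.** *For $k\le m$, the variety $I_k$ is smooth and irreducible of dimension $N-k$. There is a point of $V$ through which $H_m$ has $2^{m(r-2m-1)}$ sheets with distinct tangent spaces.*

PROOF. The independence condition defines a Zariski open subset of $\mathcal C^k$. Over it, the common kernels of the forms make up a vector bundle of rank $N-2k$, and $I_k$ is open in this bundle. By Lemma 3.1, the first assertion follows once $I_m$ is shown to be nonempty.

Choose any sets $E_1,\dots,E_m\subseteq\{2m+2,\dots,r\}$. Let $\xi_j$ be the point over $\lambda=0$ that uses $\tilde\phi$ in the positions $\{2j,2j+1\}\cup E_j$ and $\phi$ elsewhere.

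Suppose that $\sum_j(c_jF_{\xi_j}+d_jG_{\xi_j})=0$. The coefficients of the first two entries of $v$ give $\sum c_j=\sum d_j=0$.

- For VALUE, the coefficient of $\alpha_i$ gives $c_j\eta(\mu_i)+d_j\eta'(\mu_i)=0$ for $i=2j$ and $i=2j+1$.
- For SHARE, the coefficients of $\beta_{2j}$ and $\alpha_{2j}$ give $d_j\eta'(\mu_{2j})=(d_j-c_j)\eta'(\mu_{2j})=0$.

In both cases $c_j=d_j=0$, so the forms are independent.

Define $v_0$ as follows. For VALUE take $\alpha=(1,0,\dots,0)$, $\tau=\phi(\mu_1)$ and $B=\psi(\mu_1)$. For SHARE take $\alpha=0$, $\beta=(1,0,\dots,0)$ and $b=B=\psi(\mu_1)$. Every $\xi_j$ uses $\phi$ in position 1. Therefore $F_{\xi_j}$, $F'_{\xi_j}$ and $G_{\xi_j}$ vanish at $v_0$, while $G'_{\xi_j}(v_0)=\phi''(\mu_1)\ne0$. So $(v_0,\xi_1,\dots,\xi_m)\in I_m$. By (2), the resulting sheet of $H_m$ is tangent at $v_0$ to the common kernel of $F_{\xi_1},\dots,F_{\xi_m}$.

Suppose that another choice of sets, with points $\bar\xi_j$, gives the same tangent space. Then $F_{\bar\xi_j}=\sum_ic_iF_{\xi_i}$ for some $c_i$. The coefficient of the first entry of $v$ gives $\sum c_i=1$. The coefficients of $\alpha_2,\alpha_4,\dots,\alpha_{2m}$ then give $c_j=1$ and $c_i=0$ for $i\ne j$. Hence $F_{\bar\xi_j}=F_{\xi_j}$, and this form determines $E_j$. All $2^{m(r-2m-1)}$ choices thus give different tangent spaces. □

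### 3.3. *From a tree to a tower of equations*

**LEMMA 3.3.** *Suppose that a $D$-tree of depth $T$ answers the question in the sense of Theorem 2.1(a). Then there are a real ball $U$ centered on $\Gamma$ and analytic functions $w_1,\dots,w_s$ on $U$, with $s=O_D(T+1)$, that have the following properties.*

(i) *Each $w_j$ satisfies a polynomial equation $p_j(v,w_1,\dots,w_j)=0$ that has total degree at most $D$ and is monic in $w_j$.*

(ii) *If $p_j$ is not linear in $w_j$, its discriminant with respect to $w_j$ agrees on $U$ with one of $w_1,\dots,w_{j-1}$.*

(iii) *No $w_j$ is identically zero, and $w_s$ vanishes on $\Gamma\cap U$.*

PROOF. First let the tree be deterministic. At the cost of a factor depending on $D$, we may assume that every divisor has been tested to be nonzero. We may also assume that roots are taken only of monic polynomials whose discriminants have been tested to be nonzero. For this, test the leading coefficients and remove repeated factors by Euclid's algorithm.

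Descend the tree while maintaining a ball $U$ centered on $\Gamma$. All inputs in $U$ will have followed the same path, and all computed values will be analytic on $U$. Arithmetic and root nodes preserve this condition. The other nodes are handled as follows.

*A test of $g$.* If $g\equiv0$, continue. If $g$ is nonzero at a point of $\Gamma\cap U$, shrink $U$ about that point until the sign is constant, and continue. Otherwise stop with $g$.

*The floor of $g$.* If $g$ is constant, continue. If $g$ is not an integer at some point of $\Gamma\cap U$, shrink $U$ about that point until the floor is constant, and continue. Otherwise $g$ equals one integer $g_0$ on $\Gamma$ near the center. Shrink $U$ accordingly and stop with $g-g_0$.

The descent cannot reach a leaf, because $U$ contains rational points with $z>0$ and with $z<0$. It therefore stops with a nonzero analytic function that vanishes on $\Gamma\cap U$. Every floor evaluated before that point is a constant.

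For a tree that tosses coins, treat its finitely many deterministic versions in turn, each time starting from the last ball. If no descent stopped, the acceptance probability would be constant on the final ball. This is incompatible with error less than $1/2$.

It remains to remove divisions. Carry each value as a numerator and a nowhere vanishing denominator. If $y$ is a root of $Y^d+\sum_{i<d}(A_i/Q)Y^i$, then $Qy$ is a simple root of the monic polynomial $Y^d+\sum_{i<d}A_iQ^{d-1-i}Y^i$. Compute the coefficients and discriminant of this polynomial without division, and list them before the root. List all other intermediate results as well, ending with the numerator of the stopping function. Finally, delete the functions that are identically zero, substituting $0$ for them in the equations. □

For $0\le t\le s$, let $X^t\subset V\times\mathbb C^t$ be defined by $p_1=\dots=p_t=0$. By (i), the projection $X^t\to X^{t-1}$ is finite and has at most $D$ points in each fiber.

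## 4. A penalty theorem

Let $W\subset\mathbb C^M$ be an irreducible variety of positive dimension. Define $\kappa(W)$ to be the supremum, over complex polynomials $q$ of degree at most two, of the number of nondegenerate critical points of $q$ on the smooth part of $W$. This is a variant of the Euclidean distance degree of Draisma et al. (2016).

We shall repeatedly move critical points by a *small linear perturbation*. Suppose that $q$ has a nondegenerate critical point on a submanifold. For a small linear form $\ell$, the function $q+\ell$ has a nondegenerate critical point nearby. The map from $\ell$ to that point is a submersion, because the Hessian is invertible and linear forms restrict onto the cotangent space. Hence finitely many critical points can be moved simultaneously off prescribed closed nowhere dense sets.

**LEMMA 4.1.** (a) *Suppose that a polynomial $q$ of degree at most two has a nondegenerate critical point on each of $\nu$ sheets of $W$. Suppose also that whenever two of these points coincide, the tangent spaces of the two sheets differ there. Then $\kappa(W)\ge\nu$.*

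(b) *If a coordinate projection maps $W$ dominantly to a variety $W'$ of the same dimension, then $\kappa(W')\le\kappa(W)$.*

(c) *If, near its general point, $W\subset\mathbb C^M$ is cut out by a fixed system of equations of degree at most $d$ with independent differentials, then $\kappa(W)\le d^{2M}$.*

PROOF. (a) Perturb $q$ to move each critical point off the singular locus of $W$. Where two points coincided, also move them off the intersection of the two sheets, which is locally a proper analytic subset of each. The resulting points are distinct. Near each of them, the sheet coincides with $W$.

(b) Move the critical points on $W'$ to points over which the projection has a local inverse into the smooth part of $W$. Then lift them, using the same polynomial.

(c) Move the critical points into the set where the equations $e_i=0$ have the stated property. Together with their multipliers, they are nonsingular solutions of the Lagrange system $e_i=0$, $\nabla q=\sum_i\pi_i\nabla e_i$. This square system has at most $2M$ equations, each of degree at most $d$. Apply Bézout's inequality. □

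**PENALTY THEOREM (THEOREM 4.2).** *Let $W'\subset W$ be irreducible varieties of positive dimension in $\mathbb C^M$, with $e=\dim W-\dim W'\ge1$. Let $w$ be a coordinate function. Suppose that through a general point of $W'$ there is a sheet of $W$, with holomorphic coordinates $(z_1,\dots,z_e,y)$, such that:*

(i) *$\{z_1=\dots=z_e=0\}$ is a neighborhood of the point in $W'$;*

(ii) *on the sheet, $w$ vanishes on each hypersurface $z_i=0$ but is not identically zero.*

*Then $\kappa(W')\le\kappa(W)$.*

DISCUSSION. We add a large multiple of $w^2$ to a quadratic function. Its critical points on $W'$ then reappear as nearby critical points on $W$. The penalized function is still quadratic, so nothing is lost in the count. This is essential, since the theorem may be applied a linear number of times. The limit is modeled on limit formulas for characteristic cycles (Ginsburg 1986). The leading-monomial computation in the proof follows an idea of Grigoriev (1999).

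PROOF. Let $q$ have $\nu$ nondegenerate critical points on $W'$. After a perturbation, the hypothesis holds at all of them. Consider one of them, and expand on its sheet:

$$w^2=g(z,y)+O(|z|^{\rho+1}).$$

Here $g\not\equiv0$ is homogeneous of degree $\rho\ge2$ in $z$, with coefficients holomorphic in $y$. By (ii), every monomial of $g$ is divisible by $z_1\cdots z_e$.

Fix $y$ with $g(\cdot,y)\not\equiv0$, and let $\gamma z^\omega$ be the lexicographically largest term of $g(\cdot,y)$. In $\det(z_iz_j\,\partial_i\partial_jg)$, the coefficient of $z^{e\omega}$ is

$$\gamma^e\det\big(\omega\omega^{\mathsf T}-\operatorname{diag}\omega\big)=(-\gamma)^e(1-\rho)\prod_i\omega_i\ne0 .$$

Hence the polynomial map $\nabla_zg(\cdot,y)$ is dominant. Let $\mathcal O$ be the set of pairs $(y,p)$ for which $\nabla_zg(\zeta,y)=-p$ has a solution $\zeta$ with nonsingular Hessian $\nabla_z^2g(\zeta,y)$. The set $\mathcal O$ is dense by what was just shown, and it is open by the implicit function theorem.

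Let $y(\ell)$ be the critical point of $q+\ell$ on $W'$. The map

$$\ell\longmapsto\big(y(\ell),\ \nabla_z(q+\ell)(0,y(\ell))\big)$$

is a submersion at $\ell=0$. Indeed, its first component is one. Small forms that vanish on the tangent space of $W'$ leave that component fixed and move the second component in any direction. After one more perturbation, we may therefore assume that $(y,\nabla_zq(0,y))$ lies in the corresponding set $\mathcal O$ at each of the $\nu$ points.

Now consider $q+\theta w^2$ for large $\theta>0$. Put $\delta=\theta^{-1/(\rho-1)}$ and $z=\delta\zeta$. The critical point equations on the sheet become

$$\nabla_zq(0,y)+\nabla_zg(\zeta,y)+O(\delta)=0,\qquad \nabla_yq(0,y)+O(\delta)=0 .$$

They are holomorphic in $(\delta,\zeta,y)$. At $\delta=0$ they have a solution whose Jacobian is block triangular with nonsingular diagonal blocks. This solution persists for small $\delta$. It gives a nondegenerate critical point on the sheet, which tends to the original point as $\theta\to\infty$.

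A single large $\theta$ therefore gives $\nu$ distinct nondegenerate critical points on sheets of $W$. Lemma 4.1(a) completes the proof. □

## 5. The lower bound

We lift the crossings of §3.2 to the tower of §3.3.

Let $J_0\subset X^s$ be the Zariski closure of the graph of $(w_1,\dots,w_s)$ over $U$. It is irreducible because the analytic functions on a ball form an integral domain. It is finite over $V$ and maps onto $V$.

The points $(v,\xi(v))$ with $v\in\Gamma\cap U$ are Zariski dense in $I_1$. This is because a holomorphic function on $\{z=0\}$ that vanishes at the real points vanishes near them. Take the Zariski closure, in $I_1\times\mathbb C^s$, of their lifts $(v,\xi(v),w(v))$. It is finite over $I_1$, so one of its irreducible components maps onto $I_1$. Call that component $J_1$. The coordinate $w_s$ vanishes on it.

For $2\le k\le m$, the set

$$\{(v,\xi_1,\dots,\xi_k,w)\in I_k\times\mathbb C^s:\ (v,\xi_1,\dots,\xi_{k-1},w)\in J_{k-1}\}$$

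is finite over $I_k$ and maps onto it. Let $J_k$ be an irreducible component that maps onto $I_k$.

Let $J_k^t$ be the image of $J_k$ when $w_{t+1},\dots,w_s$ are forgotten. Let $W_k^t\subset X^t$ be the Zariski closure of the image when the $\xi_j$ are forgotten as well. These varieties are irreducible of dimension $N-k$, and

$$W_k^t\subset W_{k-1}^t,\qquad J_k^0=I_k,\qquad W_k^0=H_k .$$

Put $t_0=s$. For $k\ge1$, let $t_k$ be the least $t$ such that $w_t$ vanishes identically on $J_k$. Then $t_0\ge t_1\ge\dots\ge t_m\ge1$.

The discriminant identities of Lemma 3.3(ii) hold throughout $J_0$. If $t\le t_k$, then $w_1,\dots,w_{t-1}$ are nonzero at a general point of $W_k^t$. The triangular matrix $\partial(p_1,\dots,p_t)/\partial(w_1,\dots,w_t)$ is nonsingular there. Consequently:

$$\text{if } t\le t_k,\ \text{then } X^t\to V \text{ is a local isomorphism at a general point of } W_k^t. \tag{3}$$

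The next lemma uses the fact that the tree takes its roots one at a time. Put $k_0=\max\{5,D+1\}$.

**LEMMA 5.1.** *For $k_0\le k\le m$, every $J_k^t$ is invariant under even permutations of $\xi_1,\dots,\xi_k$.*

PROOF. We use induction on $t$. The claim holds for $J_k^0=I_k$. Suppose that it holds for $J_k^{t-1}$. Then the alternating group $A_k$ acts on the subset of $J_k^{t-1}\times\mathbb C$ defined by $p_t=0$. This set is finite over $J_k^{t-1}$, with at most $D$ points in each fiber. It therefore has at most $D$ irreducible components of dimension $N-k$, and $J_k^t$ is one of them. The group $A_k$ is simple and has order greater than $D!$, so it permutes these components trivially. □

Put $d=\max\{D,\deg P\}$ and

$$K=d^{\,2(N+s+k_0(2r+1))}.$$

**LEMMA 5.2.** *For $0\le k\le m$ and $0\le t\le t_k$, we have $\kappa(W_k^t)\le K$.*

PROOF. First let $k<k_0$. The variety $J_k^t$ satisfies three groups of equations: (1) for each $\xi_j$; the $2k$ equations $F_{\xi_j}(v)=G_{\xi_j}(v)=0$; and $p_1=\dots=p_t=0$. All have degree at most $d$.

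Differentiate the three groups with respect to the coordinates $(y_i,y_i')$, then $v$, then $w$. The resulting matrix is block triangular. At a general point its diagonal blocks have full row rank, by the definitions of $\mathcal C$ and $I_k$ and the argument for (3). The equations thus define a manifold of dimension $N-k$, which coincides locally with $J_k^t$. The ambient dimension is $N+t+k(2r+1)$. Lemma 4.1(c) applied to the closure of $J_k^t$, followed by Lemma 4.1(b), gives the claim.

Now let $k\ge k_0$, and use induction on $k$. By Lemma 4.1(b), it suffices to treat $t=t_k$. Let $j<k$ be the largest index such that $w_t$ is not identically zero on $J_j$. Such an index exists by Lemma 3.3(iii). Since $t\le t_j$, the induction hypothesis gives $\kappa(W_j^t)\le K$. We verify the hypotheses of the penalty theorem for $W_k^t\subset W_j^t$ and the coordinate $w_t$.

A general point $(v,w)$ of $W_k^t$ is smooth, satisfies (3), and is the image of a point $(v,\xi_1,\dots,\xi_k,w)$ of $J_k^t$. Use (3) to identify $X^t$ with $V$ near this point. The functions $z_1,\dots,z_k$ of §3.2 are then part of a coordinate system on $X^t$.

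We claim that, for every $L\subseteq\{1,\dots,k\}$, the local manifold

$$Z_L=\{z_i=0\text{ for all }i\in L\}$$

is a sheet of $W_{|L|}^t$. The group $A_k$ is transitive on subsets of a given size. By Lemma 5.1, we can thus move the indices of $L$ to the front without leaving $J_k^t$. Forgetting the other $\xi_i$ gives a point of $J_{|L|}^t$. Near that point, the fiber product $I_{|L|}\times_VX^t$ is a manifold of dimension $N-|L|$, and projection identifies it with $Z_L$. Its subvariety $J_{|L|}^t$ has the same dimension at every point, and so contains a whole neighborhood. This proves the claim.

Take the sheet $Z_{\{1,\dots,j\}}$ of $W_j^t$. The functions $z_{j+1},\dots,z_k$ are part of a coordinate system on it. Their common zero set is $Z_{\{1,\dots,k\}}$, which is a neighborhood of the smooth point $(v,w)$ in $W_k^t$. This is hypothesis (i).

The sheet is Zariski dense in $W_j^t$, so $w_t$ is not identically zero on it. For each $i>j$, its hypersurface $z_i=0$ is $Z_{\{1,\dots,j,i\}}$, which lies in $W_{j+1}^t$. There $w_t$ vanishes, by the choice of $j$. This is hypothesis (ii).

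The penalty theorem now gives $\kappa(W_k^t)\le\kappa(W_j^t)\le K$. □

PROOF OF THEOREM 2.1(a). Choose linear forms $\ell_1,\dots,\ell_{N-m}$ that restrict to coordinates on each of the finitely many tangent spaces in Lemma 3.2. The polynomial $\sum_i\ell_i(v-v_0)^2$ has a nondegenerate critical point at $v_0$ on each of those sheets. Lemma 4.1(a) and Lemma 5.2, with $k=m$ and $t=0$, give

$$2^{m(r-2m-1)}\le\kappa(H_m)\le K .$$

Since $r-2m\ge r/2\ge n/4$, taking logarithms yields

$$\lfloor h/4\rfloor\,(n/4-1)\le2\big(n+2+s+k_0(2n+1)\big)\log d .$$

The numbers $d$ and $k_0$ depend only on $f$ and $D$, and $s=O_D(T+1)$. Hence $T\ge chn-Cn$. For VALUE, $h=n$. □

## 6. The nearly linear cases

### 6.1. *Bounds on single variables*

Extend $\psi$ to the real line by the value $u$ to the left of $f'(u)$ and the value $l$ to the right of $f'(l)$. Put

$$x_i(\lambda)=\alpha_i\psi(\lambda-a_i),\qquad G(\lambda)=B-\sum_ix_i(\lambda).$$

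The function $G$ is continuous and nondecreasing, and $\mathbf x(\lambda)$ is optimal at any of its zeros.

Sort the $2n$ breakpoints $a_i+f'(u)$ and $a_i+f'(l)$, and perform a binary search on them. The search finds either a breakpoint at which $G=0$, or consecutive breakpoints with $G(\lambda_-)<0<G(\lambda_+)$. Either outcome identifies the variables that are at their bounds. This is the classical breakpoint search.

When $D$ is large enough in terms of $f$, an evaluation of $\psi$ takes $O(1)$ steps. The search then takes $O(n\log n)$ steps for every profile. This is the upper bound contrasted with application (3) in the introduction.

### 6.2. *Rational demand functions*

PROOF OF THEOREM 2.1(b). If $\psi$ is rational, so is $\phi$, since a logarithmic term in the antiderivative would give $\phi$ infinitely many branches. Hence $f(\psi(\mu))=\phi(\mu)+\mu\psi(\mu)$ is rational too. The search in §6.1 now needs no roots. If it ends at a zero of $G$, both questions are answered in $O(n)$ further steps.

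Otherwise, for VALUE let $F(\lambda)$ be the objective value of $\mathbf x(\lambda)$ minus $\tau$. For SHARE let $F(\lambda)=b-\sum_{i\in S}x_i(\lambda)$. On $[\lambda_-,\lambda_+]$, both $F$ and $G$ are sums of $O(n)$ rational functions of bounded degree, with no poles in the interval. Balanced summation with fast polynomial multiplication gives their numerators and denominators in $O(n\log^2n)$ steps.

On this interval $G'>0$, so $G$ has a single zero $\lambda^*$, and it is simple. The Cauchy index of $F/G$ on the interval therefore equals the sign of $F(\lambda^*)$, which is the required answer. For a real rational function of degree $O(n)$, this index can be computed in $O(n\log^2n)$ arithmetic operations and comparisons, using Sturm's theorem and the fast Euclidean algorithm (see Lickteig and Roy 2001). □

## 7. Concluding remarks

Theorem 2.1 separates two obstacles in nonlinear allocation. One is the cost of approximating roots, which Hochbaum identified. The other remains when roots of bounded degree are exact and the answer is a single bit. For the families (P), the second obstacle rules out nearly linear algorithms precisely when the demand function is not rational.

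We do not know whether the exponent 2 is tight. The theorem leaves open whether VALUE for cubic objectives can be decided in a number of operations polynomial in $n$ alone. The varieties $H_k$ have descriptions of size $O(n^2)$, so counting their critical points cannot give a larger exponent.

The bound concerns exact decisions on data supplied as numbers, rather than as strings of digits or as pairs of numerators and denominators. We have not bounded the encoding length of the hard instances, and the theorem is consistent with algorithms that do linear work per bit of accuracy. Unit-cost algorithms can exploit a bound on the length of the data, as Tiwari (1992) showed for sums of square roots. It would be interesting to know how long the data must be before quadratic work becomes necessary.
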